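\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\LCR}{\underline{\mathrm{CR}}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{Validating Prediction Intervals on Every Region of the Design Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prediction interval used as a simulation metamodel is usually chosen from $m$ candidates, using $n$ design points with $r$ replications each. Lam and Zhang showed that a Gaussian margin attains the target coverage on average over the design space, with a loss of confidence that grows with $r$. We strengthen this feasibility guarantee. Our procedure attains coverage $1-\alpha$ on every region of design probability at least $\gamma$, with confidence at least $1-\beta$ and no error term. The earlier criterion is the case $\gamma=1$. We bound the slack in coverage that a candidate needs in order to be certified. For $\alpha\le1/4$ and $\beta\le1/8$ we prove a matching lower bound over all validation procedures. The optimal slack is thereby determined up to a universal constant, jointly in $n,r,m,\alpha,\beta$ and $\gamma$, without any assumption on the simulation model.
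\end{abstract}

\keywords{prediction interval, simulation metamodeling, conditional coverage, binomial mixture, minimax rate}

\maketitle

\section{INTRODUCTION}

When a stochastic simulation is expensive, its output $Y(x)$ can be summarized by an interval $[L(x),U(x)]$ fitted from a limited number of runs. Training produces many such intervals, and fresh runs are then used to pick a narrow one that covers the output often enough. The statistical guarantee of the metamodel comes from this validation step.

Our starting point is the procedure of Lam and Zhang \cite{LZ}, which extends \cite{Chen} to $r$ replications at each of $n$ design points. It accepts a candidate whose empirical coverage exceeds the target $1-\alpha$ by a Gaussian margin. Their main theorem says that the selected interval reaches the target with probability $1-\beta$, less an error whose leading term is of order $(r\log^7(mn)/(n\alpha))^{1/6}$ for $m$ candidates.

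This guarantee has three limitations. First, it concerns average coverage, so the interval may fail throughout a region of interest. Lam and Zhang name the absence of a local guarantee as a topic for future work. Second, the confidence level is approximate. Third, replications make the bound worse. Recent Gaussian approximation theorems \cite{CCKK,LM} have rate $n^{-1/2}$ up to logarithms under arbitrary covariance, but they cannot remove these limitations. They leave the coverage criterion unchanged, and we show that the Gaussian rule itself can fail when $r\gg n\alpha$.

We therefore ask for coverage $1-\alpha$ on every region of design probability at least $\gamma$. The cost of a procedure is its \emph{slack}: the amount by which a candidate must exceed the target in order to be certified reliably. We show that the optimal slack has order
\begin{equation}\label{eq:eta}
\eta(\alpha,\gamma;\Lambda):=
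\underbrace{\min\Big\{\alpha,\sqrt{\frac{\alpha\Lambda}{n\gamma}}\Big\}}_{\eta_1}
+\underbrace{(1-\gamma)\min\Bigg\{\alpha,\frac{\sqrt\alpha\,\log\frac1{\gamma(1-\gamma)}}{\sqrt{r\min\{r,\log(e+n/\Lambda)\}}}\Bigg\}}_{\eta_2}
\end{equation}
with $\Lambda=\log(m/\beta)$. We set $\eta_2=0$ when $\gamma=1$.

The result has the following features. (1) The conclusion is stronger than average coverage and reduces to it at $\gamma=1$. (2) The confidence is at least $1-\beta$ at every sample size. (3) The slack never increases with $r$. (4) No procedure improves the worst-case slack by more than a universal factor. Our procedure does use a union bound over candidates, so for strongly correlated candidates its margin at $\gamma=1$ can exceed the Gaussian one. Our constants are also not optimized, and we report no experiments.

Three bodies of earlier work are closest. The first is distribution-free inference. Coverage on all sets of a given probability was studied by Barber et al.\ \cite{Barber}. With one response per input, they showed that one can do essentially no better than to demand average coverage $1-\alpha\gamma$. Lee, Barber and Willett \cite{LBW} used repeated measurements to control the second moment of the conditional miscoverage. For average coverage, obtaining finite-sample confidence from a union bound is standard \cite{LTT,MP}, and we claim no novelty for that step.

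The second is inference for mixing distributions. Our algorithm optimizes over all mixing laws compatible with a confidence band. Ignatiadis and Wager \cite{IW} call this principle $F$-localization. Exact intervals for binomial mixing laws also appear in \cite{Exact}.

The third is minimax estimation in binomial mixtures. Tian et al.\ \cite{TKV} and Vinayak et al.\ \cite{VKVK} obtained the Wasserstein rate $(r\min\{r,\log n\})^{-1/2}$, for $r$ up to nearly $n^{2/9}$. Threshold probabilities under a margin condition are treated in \cite{Vote}. The scale in the denominator of $\eta_2$, and the use of moment matching for lower bounds, come from this literature. Applied to our criterion, a Wasserstein bound is multiplied by $1/\gamma$. We show that the correct multiplier is $\sqrt\alpha(1-\gamma)\log\frac1{\gamma(1-\gamma)}$, for all $r$, and we determine the dependence on $m$ and $\beta$ as well. To our knowledge, both the upper and the lower bound in \eqref{eq:eta} are new.

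\section{VALIDATION WITH A GAUSSIAN MARGIN}

We first fix the setting and recall the result to be improved. The candidates $\PI_j=[L_j,U_j]$, $j=1,\dots,m$, are trained on separate data and regarded as fixed. The validation points $x_1,\dots,x_n$ are i.i.d.\ from a design distribution $\pi_X$ chosen by the user. Given these points, the outputs $y_{i,l}$, $l=1,\dots,r$, are independent, and $y_{i,l}$ has the law of $Y$ given $X=x_i$. Define the conditional miscoverage and the miss counts by
\[
\theta_j(x):=\PP(Y\notin\PI_j(x)\mid X=x),\qquad S_{ij}:=\#\{l:y_{i,l}\notin\PI_j(x_i)\}.
\]
The average coverage is $\CR(\PI_j):=1-\E\theta_j(X)$. Let $\bar W_j$ and $\hat\sigma_j^2$ be the empirical mean and variance, both with divisor $n$, of $S_{1j}/r,\dots,S_{nj}/r$.

For targets $1-\alpha_1,\dots,1-\alpha_K$, the normalized rule of \cite{LZ} returns the narrowest candidate with $\bar W_j+q_{1-\beta}\hat\sigma_j/\sqrt n\le\alpha_k$. Here $q_{1-\beta}$ is the $(1-\beta)$-quantile of the maximum of a centered Gaussian vector whose covariance is the empirical correlation matrix of the candidates with $\hat\sigma_j>0$. Write $\alpha_{\min}=\min_k\alpha_k$, $\tilde\alpha=\min_k\min\{\alpha_k,1-\alpha_k\}$ and $1-\underline\alpha=\max_j\CR(\PI_j)$. For $\beta<1/2$, their feasibility theorem states that all $K$ targets are met with probability at least
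\begin{equation}\label{eq:old}
1-\beta-C_0\Big(\frac{r\log^7(mn)}{n\tilde\alpha}\Big)^{1/6}
-C_0\exp\Big(-C_2n\min\Big\{e_0,\frac{e_0^2}{\underline\alpha(1-\underline\alpha)}\Big\}\Big),
\end{equation}
where $e_0=\big(\alpha_{\min}-\underline\alpha-C_1\sqrt{\log(m/\beta)/n}\big)_+$ and $C_0,C_1,C_2$ are universal.

The ratio $r/(n\tilde\alpha)$ in \eqref{eq:old} cannot be removed by a better analysis of this rule.

\begin{proposition}\label{prop:fail}
Let $\alpha\le1/2$, $\beta<1/2$ and $1\le n\alpha<r$. Let $z$ be the $(1-\beta)$-quantile of $N(0,1)$. There are a simulation model and two candidates, one with coverage $1$, for which the Gaussian rule returns an interval with coverage below $1-\alpha$ with probability at least $1-(3+2z)(n\alpha/r)^{1/4}$.
\end{proposition}

All proofs are in Appendix \ref{sec:proofs}. The shortfall in this example is only $O(1/n)$, but it shows that a guarantee uniform in $r$ needs a different rule.

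\section{REGIONAL COVERAGE}

We now define the criterion that our procedure certifies.

\begin{definition}
For $\gamma\in(0,1]$, the $\gamma$-regional coverage of $\PI$ is
\[
\CR_\gamma(\PI):=\inf\big\{\E[w(X)\mathbf 1\{Y\in\PI(X)\}]:\ 0\le w\le1/\gamma,\ \E w(X)=1\big\}.
\]
\end{definition}

We have $\CR_\gamma\le\CR_1=\CR$. If $\CR_\gamma(\PI)\ge1-\alpha$, then
\[
\PP(Y\in\PI(X)\mid X\in R)\ge1-\alpha\quad\text{for every measurable $R$ with }\pi_X(R)\ge\gamma.
\]
The region may have any shape and may be chosen after validation. In particular, pointwise coverage $1-\alpha$, called Type-IV coverage in \cite{LZ}, holds outside a set of design probability less than $\gamma$.

For an integrable random variable $Z$, let
\begin{equation}\label{eq:cvar}
A_\gamma(Z):=\sup_w\E[wZ]=\inf_{t\in\R}\big\{t+\gamma^{-1}\E(Z-t)_+\big\}.
\end{equation}
The supremum is over \emph{$\gamma$-admissible} weights, meaning random variables with $0\le w\le1/\gamma$ and $\E w=1$. This is the conditional value-at-risk \cite{RU}. It depends only on the law $G$ of $Z$, so we also write $A_\gamma(G)$. Then $\CR_\gamma(\PI_j)=1-A_\gamma(\theta_j(X))$. The difficulty is that $\theta_j(x_i)$ is seen only through the count $S_{ij}\sim\Bin(r,\theta_j(x_i))$.

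\section{VALIDATION PROCEDURE}

For a law $G$ on $[0,1]$, let $Q_G(s):=\int\PP(\Bin(r,\theta)>s)\,dG(\theta)$. Let $\IW_j:=\E[U_j(X)-L_j(X)]$. Since $\pi_X$ is known, these widths require no simulation runs.

\begin{algorithm}
\caption{Regional Coverage Validation}\label{alg}
\DontPrintSemicolon
\textbf{Input:} Candidates $\PI_1,\dots,\PI_m$, targets $(\alpha_k,\gamma_k)\in(0,1)\times(0,1]$ for $k\le K$, counts $S_{ij}$, and $\beta\in(0,1)$.\;
\textbf{Procedure:}\;
\textbf{1.} Set $v_k=2^{\lceil\log_2(\alpha_k\gamma_k)\rceil}$, $V=\{1,v_1,\dots,v_K\}$, $\Lambda=\log(2m(|V|+1)/\beta)$ and $\epsilon=\sqrt{\Lambda/n}$.\;
\textbf{2.} Compute $\hat Q_j(s)=n^{-1}\#\{i:S_{ij}>s\}$. Let $\mathcal G_j$ be the set of laws $G$ on $[0,1]$ such that
\begin{align}
|Q_G(s)-\hat Q_j(s)|&\le\epsilon\big(Q_G(s)/\sqrt v+\sqrt v\big)+\epsilon^2\qquad(0\le s<r,\ v\in V),\label{eq:band}\\
\textstyle\int\theta\,dG(\theta)&\le\bar W_j+\hat\sigma_j\sqrt{\frac{2\Lambda}{n-1}}+\frac{7\Lambda}{3(n-1)}.\label{eq:mean}
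\end{align}\;
\textbf{3.} Set $\LCR_\gamma(\PI_j)=1-\sup_{G\in\mathcal G_j}A_\gamma(G)$, or $0$ if $\mathcal G_j$ is empty.\;
\textbf{4.} Let $j_k^*$ minimize $\IW_j$ subject to $\LCR_{\gamma_k}(\PI_j)\ge1-\alpha_k$. Abstain on target $k$ if there is no such $j$.\;
\textbf{Output:} $\PI_{j_k^*}$ for each target on which the procedure does not abstain.
\end{algorithm}

Algorithm \ref{alg} keeps every law of $\theta_j(X)$ that is compatible with the counts and reports the least favorable coverage. To compute Step 3, write $G=G^{(1)}+G^{(2)}$ with nonnegative measures, $G^{(1)}$ of mass $\gamma$, and maximize $\gamma^{-1}\int\theta\,dG^{(1)}$. The objective and the constraints are linear in the moments of order at most $r$ of the two measures, so this is a finite-dimensional convex program.

\begin{theorem}[Feasibility Guarantee]\label{thm:feas}
There is a universal constant $C$ such that the following holds for every simulation model, all $n\ge2$, all $r,m,K\ge1$ and all inputs of Algorithm \ref{alg}. Let
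\[
\mathcal J_k:=\{j:\CR_{\gamma_k}(\PI_j)\ge1-\alpha_k+C\eta(\alpha_k,\gamma_k;\Lambda)\}.
\]
With probability at least $1-\beta$, both of the following hold:
\begin{enumerate}
\item[(i)] $\LCR_\gamma(\PI_j)\le\CR_\gamma(\PI_j)$ for all $j$ and all $\gamma\in(0,1]$;
\item[(ii)] $\LCR_{\gamma_k}(\PI_j)\ge1-\alpha_k$ for all $k$ and all $j\in\mathcal J_k$.
\end{enumerate}
In particular, if every $\mathcal J_k$ is nonempty, then
\[
\PP\big(j_k^*\text{ exists and }\CR_{\gamma_k}(\PI_{j_k^*})\ge1-\alpha_k\text{ for all }k=1,\dots,K\big)\ge1-\beta .
\]
\end{theorem}

Multiple targets cost little, because $|V|\le1+\min\{K,\log_2(1/\min_k\alpha_k\gamma_k)\}$. To compare with \eqref{eq:old}, take all $\gamma_k=1$ and $\beta<1/2$. Then $\alpha_{\min}\Lambda$ is at most a universal multiple of $\log(m/\beta)$, and a candidate certified for $\alpha_{\min}$ is certified for every target. Thus, up to the value of $C_1$, Algorithm \ref{alg} satisfies \eqref{eq:old} with both error terms deleted whenever $e_0>0$. This is the only case in which \eqref{eq:old} is informative.

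The main content of the theorem is part (ii) for $\gamma<1$. Its proof uses the angle $\varphi=2\arcsin\sqrt\theta$. After a randomization, a binomial count becomes exactly $\varphi$ plus independent noise on the circle. This noise can be removed stably up to frequency of order $\sqrt{r\min\{r,\log(e+n/\Lambda)\}}$. Discarding the higher frequencies costs $\eta_2$, and sampling costs $\eta_1$.

The same event controls the width.

\begin{theorem}[Optimality Guarantee]\label{thm:opt}
On the event of Theorem \ref{thm:feas}, $\IW_{j_k^*}\le\min_{j\in\mathcal J_k}\IW_j$ for every $k$ with $\mathcal J_k\neq\emptyset$. If Step 4 uses estimates of the widths that are all accurate to within $\tau$, the bound holds with $2\tau$ added.
\end{theorem}

\section{LOWER BOUND}

We next show that the slack in Theorem \ref{thm:feas} cannot be reduced. A \emph{validator} is any rule, possibly randomized, that knows $\pi_X$ and the candidates, sees all the data $(x_i,y_{i,l})$, and returns $J\in\{0,1,\dots,m\}$. The value $J=0$ means abstention.

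\begin{theorem}[Necessity of the Slack]\label{thm:low}
There is a universal $c>0$ with the following property. Let $n,r,m\ge1$, $\alpha\in(0,1/4]$, $\beta\in(0,1/8]$ and $\gamma\in(0,1]$, and let $\pi_X$ be uniform on $[0,1)$. There are $m$ candidates for which no validator satisfies both of the following for all simulation models with outputs in $\{-1,0,1\}$:
\begin{enumerate}
\item[(a)] $\PP(J\ne0,\ \CR_\gamma(\PI_J)<1-\alpha)\le\beta$;
\item[(b)] if $\max_j\CR_\gamma(\PI_j)\ge1-\alpha+c\,\eta(\alpha,\gamma;\log(m/\beta))$, then $\PP(J\ne0,\ \CR_\gamma(\PI_J)\ge1-\alpha)\ge1/2$.
\end{enumerate}
\end{theorem}

For one target and $\beta\le1/8$, Algorithm \ref{alg} has $\Lambda\le2\log(m/\beta)$, so $\eta(\alpha,\gamma;\Lambda)\le\sqrt2\,\eta(\alpha,\gamma;\log(m/\beta))$. Theorems \ref{thm:feas} and \ref{thm:low} therefore match.

Two consequences for experiment design can be read from \eqref{eq:eta}. First, for $\gamma\le1/2$, the optimal slack is $o(\alpha)$ if and only if
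\[
\frac{n\alpha\gamma}{\Lambda}\to\infty\qquad\text{and}\qquad\frac{\alpha r\min\{r,\log(e+n/\Lambda)\}}{\log^2(1/\gamma)}\to\infty .
\]
With unlimited design points, the condition is $r\gg\log(1/\gamma)/\sqrt\alpha$. This can be far fewer than the $1/\alpha$ replications needed to expect one miss at a point.

Second, fix $\alpha,\beta,m$ and $\gamma<1$, and allow $nr\le B$ runs in total. As $B\to\infty$, the best slack has order $(B\log B)^{-1/4}$, and it is attained at $r\asymp\sqrt{B/\log B}$. For $\gamma=1$ the best slack has order $B^{-1/2}$, attained at $r=1$.

\section{Conclusion}

We have extended the feasibility guarantee for prediction interval metamodels from average coverage to coverage on every region of a prescribed probability, with no loss of confidence. We have also identified the optimal order of the slack in all parameters. The lower bound concerns i.i.d.\ designs with equal replications, which is the setting of \cite{LZ}. It does not cover sequential or unequal allocation of runs.

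\appendix
\section{Proofs}\label{sec:proofs}

Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are universal. We write $\KS$ for the Kolmogorov distance and $\sinc x=(\sin x)/x$. For $\gamma<1$, put
\[
\kappa=\min\{\gamma,1-\gamma\},\qquad \ell=\log\frac1{\gamma(1-\gamma)},\qquad D=\min\{r,\log(e+n/\Lambda)\},\qquad d=\frac{\ell}{\sqrt{rD}}.
\]
Then $\ell>1$, $D\ge1$, $\ell/2\le\log(1/\kappa)\le\ell$, and $\eta_2=(1-\gamma)\min\{\alpha,\sqrt\alpha\,d\}$.

By \eqref{eq:cvar}, $A_\gamma$ is monotone, subadditive and positively homogeneous. It is nonincreasing in $\gamma$ and concave in the law. If $\E[\tilde Z\mid Z]=Z$, Jensen's inequality gives $A_\gamma(Z)\le A_\gamma(\tilde Z)$. For $\gamma<1$, the infimum in \eqref{eq:cvar} is attained at a $(1-\gamma)$-quantile. Since $A_\gamma$ is the average of the quantile function over $(1-\gamma,1)$,
\begin{align}
\gamma A_\gamma(Z)&=\int_0^1\min\{\gamma,\PP(Z>y)\}\,dy&&\text{if }0\le Z\le1,\label{eq:tail}\\
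\gamma A_\gamma(Z)&=\E Z+(1-\gamma)A_{1-\gamma}(-Z)&&\text{if }\gamma<1.\label{eq:flip}
\end{align}
By \eqref{eq:tail}, $A_\gamma$ is weakly continuous on laws on $[0,1]$.

We use two classical facts from \cite{DL}. A trigonometric polynomial $T$ of degree at most $\nu$ satisfies $\|T'\|_\infty\le\nu\|T\|_\infty$ (Bernstein's inequality). A $2\pi$-periodic $f\in C^p$ is within $\frac\pi2\|f^{(p)}\|_\infty(N+1)^{-p}$, in supremum norm, of a trigonometric polynomial of degree at most $N$ (Favard's theorem).

\subsection{Failure of the Gaussian Margin}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $\delta=(n\alpha/r)^{1/4}$, $Y\in\{0,1\}$, $\PI_1=[0,0]$ and $\PI_2=[0,1]$. Let $\PP(Y=1\mid X=x)$ equal $1$ on a set of probability $\delta/n$, and $\theta_0=\alpha-\delta/(2n)$ elsewhere. Then
\[
1-\CR(\PI_1)=\alpha+\frac\delta n\Big(\frac12-\alpha+\frac\delta{2n}\Big)>\alpha .
\]
Since $\hat\sigma_2=0$, the margin of $\PI_1$ is $z\hat\sigma_1/\sqrt n$. With probability at least $1-\delta$, no design point lies in the exceptional set. Given this event, the $S_{i1}/r$ are i.i.d.\ with mean $\theta_0$ and variance at most $\alpha/r$. Hence $|\bar W_1-\theta_0|+z\hat\sigma_1/\sqrt n$ has conditional mean at most $(1+z)\sqrt{\alpha/(nr)}$. By Markov's inequality, it exceeds $\delta/(2n)$ with conditional probability at most $2(1+z)\delta$. Otherwise $\PI_1$ is accepted and returned.
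\end{proof}

\subsection{Feasibility and Optimality}

\begin{lemma}\label{lem:band}
Fix $j$ and $v>0$. With probability at least $1-2e^{-\Lambda}$, the law $G$ of $\theta_j(X)$ satisfies the inequality in \eqref{eq:band} for all $s$.
\end{lemma}

\begin{proof}
Write $Q=Q_G$, $\hat Q=\hat Q_j$, $N_s=n\hat Q(s)$ and $z=\epsilon\sqrt v$, with $Q(-1)=1$ and $N_{-1}=n$. Given $N_{-1},\dots,N_{s-1}$, we have $N_s\sim\Bin(N_{s-1},Q(s)/Q(s-1))$. So $(1+z/Q(s))^{N_s}$ is a nonnegative martingale over the indices with $Q(s)>0$, and so is $(1-z/Q(s))^{N_s}$ over those with $Q(s)>z$. Their means are $(1\pm z)^n\le e^{\pm nz}$. By the maximal inequality, outside an event of probability $2e^{-\Lambda}$,
\[
\hat Q(s)\log(1\pm z/Q(s))\le\epsilon^2\pm z
\]
for all these indices. The inequality $\log(1+x)\ge x/(1+x)$, valid for $x>-1$, now gives
\[
(z-\epsilon^2)(Q/z-1)\le\hat Q\le(z+\epsilon^2)(Q/z+1),
\]
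where the left inequality is for $Q>z$ and the right one for $Q>0$. Thus $|\hat Q-Q|\le z+\epsilon^2Q/z+\epsilon^2$, which is \eqref{eq:band}. At the omitted indices the corresponding bound is trivial.
\end{proof}

Let $\theta\in[0,1]$ be random and put $\varphi=2\arcsin\sqrt\theta$. Let $W=S/r$, where $S\sim\Bin(r,\theta)$ given $\theta$. A \emph{noise} is a symmetric real random variable $\zeta$, independent of $\theta$, with $\E\zeta^2<\infty$ and $\rho:=\E\cos\zeta\ge1/2$. Define
\[
\theta^\zeta:=\frac12\Big(1-\frac{\cos(\varphi+\zeta)}{\rho}\Big).
\]
Then $\theta^\zeta-\theta=[(\rho-\cos\zeta)\cos\varphi+\sin\varphi\sin\zeta]/(2\rho)$. Hence $\E[\theta^\zeta\mid\theta]=\theta$ and
\begin{equation}\label{eq:pt}
|\theta^\zeta-\theta|\le2\sqrt\theta\,|\zeta|+(\zeta^2+\E\zeta^2)/2 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\gamma<1$ and $a,z\ge0$. If $A_\gamma(\theta)\le a^2$ and $A_\kappa(\zeta^2)\le z^2$, then
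\[
A_\gamma(\theta)\le A_\gamma(\theta^\zeta)\le A_\gamma(\theta)+4(1-\gamma)(az+z^2).
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Let $w$ be $\kappa$-admissible and put $y=(\E w\theta)^{1/2}$. By \eqref{eq:pt} and the Cauchy--Schwarz inequality, $|\E w\theta^\zeta-y^2|\le2yz+z^2$. If $\gamma\le1/2$, then $\kappa=\gamma$ and $y^2\le A_\gamma(\theta)\le a^2$, which proves the claim.

If $\gamma>1/2$, put $b=(-A_\kappa(-\theta))^{1/2}$. Then $b\le y$ and $b^2\le\E\theta\le a^2$. Therefore
\[
\E w\theta^\zeta\ge(y-z)^2-2z^2\ge(b-z)_+^2-2z^2\ge b^2-2az-2z^2 .
\]
So $A_\kappa(-\theta^\zeta)\le A_\kappa(-\theta)+2az+2z^2$. Apply \eqref{eq:flip}, using $\E\theta^\zeta=\E\theta$ and $1/\gamma\le2$.
\end{proof}

Let $\xi$ have density proportional to $\cos^{2r}(x/2)$ on $[-\pi,\pi]$. The binomial theorem gives
\[
\lambda_i:=\E\cos(i\xi)=\frac{(r!)^2}{(r-i)!\,(r+i)!}\qquad(0\le i\le r),
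\]
and $\E\cos(i\xi)=0$ for integers $i>r$. Since $\lambda_1=r/(r+1)\ge1/2$, the variable $\xi$ is a noise.

\begin{lemma}\label{lem:noise}
We have $A_\kappa(\xi^2)\lesssim\ell/r$. For each $\nu>0$ there is a symmetric $\zeta$ with $A_\kappa(\zeta^4)\lesssim(\ell/\nu)^4$ whose characteristic function vanishes outside $[-\nu,\nu]$.
\end{lemma}

\begin{proof}
On $[-\pi,\pi]$ we have $1-rx^2/4\le\cos^{2r}(x/2)\le e^{-rx^2/4}$. The normalizing integral is thus at least $r^{-1/2}$, and $\E e^{r\xi^2/8}\le\sqrt{8\pi}<6$. For $\kappa$-admissible $w$, Jensen's inequality gives $\exp(r\E[w\xi^2]/8)\le6/\kappa$. This proves the first claim.

For the second, let $p=\lceil\ell\rceil+3\ge5$, and let $Z$ have density proportional to the Jackson kernel $\sinc^{2p}$. Its characteristic function vanishes outside $[-2p,2p]$. Since $\sinc^{2p}x\ge2/3$ for $|x|\le p^{-1/2}$, the normalizing integral is at least $p^{-1/2}$. Hence
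\[
\E[Z^4;|Z|>e]\le\frac{2\sqrt p}{2p-5}\,e^{5-2p}\le e^{-\ell}\le\kappa .
\]
So $A_\kappa(Z^4)\le e^4+1$, and we take $\zeta=2pZ/\nu$.
\end{proof}

The next proof starts from the known identification of a Bernstein--Durrmeyer operator with the de la Vall\'ee Poussin mean (see \cite{BX}), which we verify directly.

\begin{lemma}\label{lem:dec}
We have $A_\gamma(W)\le A_\gamma(\theta^\xi)$. Let $\theta_*$ be another random variable in $[0,1]$, with binomial proportion $W_*$. If $0<\nu\le r$ and the characteristic function of a noise $\zeta$ vanishes outside $[-\nu,\nu]$, then
\[
\KS(\theta^\zeta,\theta_*^\zeta)\le4^{\nu^2/r}\,\KS(W,W_*).
\]
\end{lemma}

\begin{proof}
Let $\langle x\rangle\in[0,\pi]$ be the distance from $x$ to $2\pi\mathbb Z$. Given $\theta$, the density of $\langle\varphi+\xi\rangle$ at $y$ is proportional to
\[
\cos^{2r}\frac{y-\varphi}2+\cos^{2r}\frac{y+\varphi}2=2\sum_{s=0}^r\binom{2r}{2s}(\theta b)^s\big((1-\theta)(1-b)\big)^{r-s},\qquad b=\sin^2\frac y2 .
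\]
Given $(\theta,S)$, draw $B\sim\mathrm{Beta}(S+\frac12,r-S+\frac12)$. Since $s!\,\Gamma(s+\frac12)=\sqrt\pi\,4^{-s}(2s)!$, the density of $B$ given $\theta$ is proportional to the same sum divided by $\sqrt{b(1-b)}=db/dy$. Thus $B$ has the law of $\sin^2((\varphi+\xi)/2)$. It follows that $\theta^\xi$ has the law of $\frac12(1-\frac{r+1}r(1-2B))$. The mean of this variable given $S$ is $W$, so Jensen's inequality proves the first claim.

Let $a_i=\E\cos(i\varphi)-\E\cos(i\varphi_*)$. By cosine expansion, the distribution functions of $\langle\varphi+\zeta\rangle$ and $\langle\varphi_*+\zeta\rangle$ differ on $[0,\pi]$ by
\[
T_\zeta(y)=\frac2\pi\sum_{1\le i\le\nu}a_i\,\E\cos(i\zeta)\,\frac{\sin iy}{i}.
\]
Define $T_\xi$ in the same way, with $1\le i\le r$. Since $\theta^\zeta$ is an increasing function of $\langle\varphi+\zeta\rangle$, we have $\KS(\theta^\zeta,\theta_*^\zeta)=\|T_\zeta\|_\infty$. Also $\|T_\xi\|_\infty=\KS(B,B_*)\le\KS(W,W_*)$, because $\PP(B\le b\mid S=s)$ is monotone in $s$ and lies in $[0,1]$.

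Put $T(y)=\E T_\xi(y+\zeta)$, so that $\|T\|_\infty\le\|T_\xi\|_\infty$. This polynomial has degree at most $\nu$, and its coefficients are those of $T_\zeta$ multiplied by $\lambda_i$. For $|x|<r+1$, expand
\[
\Pi(x):=\prod_{s>r}(1-x^2/s^2)^{-1}=\sum_{l\ge0}c_lx^{2l},\qquad c_l\ge0 .
\]
For integers $0\le i\le r$, the product telescopes to $\Pi(i)=1/\lambda_i$. Therefore $T_\zeta=\sum_l(-1)^lc_lT^{(2l)}$, and Bernstein's inequality gives $\|T_\zeta\|_\infty\le\Pi(\nu)\|T\|_\infty$. Finally, $\log\Pi(x)$ is convex in $x^2$, with $\Pi(0)=1$ and $\Pi(r)=\binom{2r}r\le4^r$. Hence $\Pi(\nu)\le4^{\nu^2/r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feas}]
Theorem 4 of \cite{MP} concerns $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $\hat s^2$. It states that, with probability at least $1-2e^{-\Lambda}$, their expectation exceeds their average by at most $\sqrt{2\hat s^2\Lambda/n}+7\Lambda/(3(n-1))$. Applied to the $S_{ij}/r$, this is \eqref{eq:mean} for the law of $\theta_j(X)$. Together with Lemma \ref{lem:band}, it shows that this law lies in $\mathcal G_j$ for every $j$, with probability at least $1-2m(|V|+1)e^{-\Lambda}=1-\beta$. We work on this event. Part (i) is then immediate.

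For (ii), fix $k$ and $j\in\mathcal J_k$, and drop the index $k$. Let $\theta_*=\theta_j(X)$ and $A_*=A_\gamma(\theta_*)$, so that $0\le A_*\le\alpha-C\eta$. Let $\theta$ have any law in $\mathcal G_j$. A universal $c_0\in(0,1]$ will be fixed in Case 3. Assuming only $C\ge2/c_0$, we prove
\begin{equation}\label{eq:goal}
A_\gamma(\theta)\le A_*+O(\eta),
\end{equation}
with an implied constant that does not depend on $C$. Taking $C$ larger than that constant gives $A_\gamma(\theta)\le\alpha$, which is (ii).

Since $\eta\le\alpha/C\le\alpha/2$, we have $\eta_1=\epsilon\sqrt{\alpha/\gamma}$. Put $u=\epsilon/\sqrt v$, where $v=v_k\in[\alpha\gamma,2\alpha\gamma)$ and $v\le1$. Then
\[
\epsilon\le u\le1/2,\qquad u\alpha\le\eta_1,\qquad uv\le2\gamma\eta_1 .
\]
Let $Q(y)=\PP(W>y)$ and $Q_*(y)=\PP(W_*>y)$ for $y\in[0,1)$. Both laws satisfy \eqref{eq:band}, so $|Q-Q_*|\le u(Q+Q_*)+3uv$. Rearranging this, and also applying \eqref{eq:band} at the element $1$ of $V$, we obtain
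\begin{equation}\label{eq:two}
Q\le(1+4u)Q_*+12\gamma\eta_1,\qquad\KS(W,W_*)\le5\epsilon .
\end{equation}
By Jensen's inequality and \eqref{eq:tail},
\[
A_\gamma(\theta)\le A_\gamma(W)\le(1+4u)A_\gamma(W_*)+12\eta_1 .
\]
So \eqref{eq:goal} holds whenever $A_\gamma(W_*)\le A_*+O(\eta_2)$. We verify this bound in the first two cases.

\emph{Case 1: $\gamma=1$, or $d\ge c_0\sqrt\alpha$.} If $\gamma=1$, then $A_\gamma(W_*)=A_*$. Otherwise $c_0(1-\gamma)\alpha\le\eta_2\le c_0\alpha/2$, so $\gamma\ge1/2$ and
\[
A_\gamma(W_*)\le\E W_*/\gamma\le A_*/\gamma\le A_*+2(1-\gamma)\alpha\le A_*+2\eta_2/c_0 .
\]

In the remaining cases, $\gamma<1$, $d<c_0\sqrt\alpha$ and $\eta_2=(1-\gamma)\sqrt\alpha\,d$.

\emph{Case 2: $D\le32\ell$.} Lemma \ref{lem:noise} gives $A_\kappa(\xi^2)\lesssim\ell/r=d^2D/\ell\lesssim d^2$. By Lemmas \ref{lem:dec} and \ref{lem:smooth}, $A_\gamma(W_*)\le A_\gamma(\theta_*^\xi)\le A_*+O(\eta_2)$.

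\emph{Case 3: $D>32\ell$.} Take $\zeta$ from Lemma \ref{lem:noise} with $\nu=\sqrt{rD}/3\le r$. Then $A_\kappa(\zeta^4)\lesssim d^4$, and $\E\zeta^2\le A_\kappa(\zeta^2)\lesssim d^2<c_0^2\alpha$. Fix $c_0$ so small that this forces $\E\zeta^2\le\alpha$. Then $\rho\ge1-\alpha/2$, so $\zeta$ is a noise and $\theta_*^\zeta\ge-\alpha$. Let $t\ge-\alpha$ be a $(1-\gamma)$-quantile of $\theta_*^\zeta$. By Lemma \ref{lem:smooth},
\begin{equation}\label{eq:star}
t+\gamma^{-1}\E(\theta_*^\zeta-t)_+=A_\gamma(\theta_*^\zeta)\le A_*+O(\eta_2),\qquad\text{and so}\qquad\E(\theta_*^\zeta-t)_+\lesssim\gamma\alpha .
\end{equation}

We need three further estimates. Since $e^D\le e+\epsilon^{-2}\le2\epsilon^{-2}$, Lemma \ref{lem:dec} and \eqref{eq:two} give
\[
\KS(\theta^\zeta,\theta_*^\zeta)\lesssim4^{D/9}e^{-D/2}\le e^{-D/4}.
\]
Integrating \eqref{eq:two} gives $\E\theta=\E W\lesssim\alpha$, so \eqref{eq:pt} yields $\E(\theta^\zeta-\theta)^2\lesssim\alpha d^2$. Also $\E(W_*-\theta_*)^2\le\alpha/r\le\alpha d^2D$. Put $h=\sqrt\alpha\,d\,e^{D/8}$. Since $De^{-D/8}\lesssim e^{-D/32}\le e^{-\ell}=\gamma(1-\gamma)$, these estimates imply
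\begin{equation}\label{eq:three}
h\,\KS(\theta^\zeta,\theta_*^\zeta)+\frac{\E(\theta^\zeta-\theta)^2+\E(W_*-\theta_*)^2}{h}\lesssim\sqrt\alpha\,d\,De^{-D/8}\lesssim\gamma\eta_2 .
\end{equation}

We now split $(y-t)_+$ into a smooth part and a small monotone part. Let
\[
f(y)=\frac1h\int_t^{t+h}(y-x)_+\,dx .
\]
This function is nonnegative and convex, $0\le f'\le1$, and $f'$ is $1/h$-Lipschitz. Hence $0\le\E f(\tilde Z)-\E f(Z)\le\E(\tilde Z-Z)^2/(2h)$ whenever $\E[\tilde Z\mid Z]=Z$. Also $\E f(W)=f(0)+\int_0^1f'Q$, and likewise for $W_*$. With \eqref{eq:two} and \eqref{eq:three}, these facts give
\begin{align*}
\E f(\theta^\zeta)&\le\E f(\theta)+O(\gamma\eta)\le\E f(W)+O(\gamma\eta)\le(1+4u)\E f(W_*)+O(\gamma\eta)\\
&\le(1+4u)\E f(\theta_*)+O(\gamma\eta)\le(1+4u)\E f(\theta_*^\zeta)+O(\gamma\eta)\le\E f(\theta_*^\zeta)+O(\gamma\eta).
\end{align*}
The last step uses $f(y)\le(y-t)_+$, \eqref{eq:star} and $u\alpha\le\eta_1$.

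The remainder $(y-t)_+-f(y)$ is nondecreasing with values in $[0,h/2]$. Its expectations at $\theta^\zeta$ and $\theta_*^\zeta$ therefore differ by at most $\frac h2\KS(\theta^\zeta,\theta_*^\zeta)\lesssim\gamma\eta_2$. Adding the two parts and using \eqref{eq:star},
\[
A_\gamma(\theta)\le A_\gamma(\theta^\zeta)\le t+\gamma^{-1}\E(\theta^\zeta-t)_+\le t+\gamma^{-1}\E(\theta_*^\zeta-t)_++O(\eta)\le A_*+O(\eta).
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
By Theorem \ref{thm:feas}(ii), every $j\in\mathcal J_k$ satisfies the constraint in Step 4. So the width used for $j_k^*$ is at most the width used for $j$. Replacing estimates by true widths costs at most $\tau$ on each side.
\end{proof}

\subsection{Necessity of the Slack}

In this subsection $\Lambda=\log(m/\beta)\ge\log8$, and $D,d,\eta_1,\eta_2$ are computed with this value. The first lemma produces the factor $\ell$.

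\begin{lemma}\label{lem:pair}
Let $\gamma<1$. There are real random variables $Z_0,Z_1$ whose characteristic functions agree on $[-1,1]$, such that
\[
A_\kappa(Z_0)-A_\kappa(Z_1)\gtrsim\ell,\qquad A_\kappa(Z_0^2)+A_\kappa(Z_1^2)\lesssim\ell^2 .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil\log(1/\kappa)/800\rceil\asymp\ell$ and $b=1600N$. We multiply a bump of Kaiser type by a trigonometric polynomial that vanishes at the nonzero integers near the origin:
\[
P(x)=\sinc^4\Big(\tfrac14\sqrt{(x-N)(x+b)}\Big),\qquad q(x)=\prod_{l=1}^N\Big(1-\frac{\sin^2(\pi x/(8N))}{\sin^2(\pi l/(8N))}\Big).
\]
Both are entire, of exponential types at most $1$ and $\pi/4$, and $Pq=O(x^{-4})$ on $\R$ for fixed $N$. By the Paley--Wiener theorem, the Fourier transform of $Pq$ vanishes outside $[-1-\pi/4,1+\pi/4]$. Put $\sigma_s=(-1)^sP(s)q(s)/P(0)$ for $s\in\mathbb Z$. Since $1+\pi/4<\pi-1$, Poisson summation gives
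\begin{equation}\label{eq:gap}
\sum_s\sigma_se^{\mathrm i\omega s}=0\qquad(|\omega|\le1).
\end{equation}
Moreover $\sigma_0=1$, and $\sigma_s=0$ for $1\le|s|\le N$.

From $\sin(\pi l/(8N))\ge l/(4N)$ we get $|q|\le((4N)^N/N!)^2\le e^{5N}$ on $\R$. Also $P(0)=(\sinh(10N)/(10N))^4\ge e^{20N}$. On $[-b,N]$ we have $0\le P\le e^{(b+N)/2}\le e^{801N}$. Outside this interval, $0\le P(s)\le256(s-N)^{-2}(s+b)^{-2}$. Use $s^2\le(s+b)^2$ for $s>N$, and $s^2\le(s-N)^2$ for $s<-b$. This yields
\begin{equation}\label{eq:sig}
\sum_{s\notin[-b,N]}s^2|\sigma_s|\le\frac{512\pi^2}{6}e^{-15N}\le\frac14,\qquad
\|\sigma\|_1\le(1601N+1)e^{786N}+\frac14\le e^{800N}.
\end{equation}

Let $\mu=e^{-800N}\in[e^{-800}\kappa,\kappa]$. By \eqref{eq:gap}, the positive and negative parts $\sigma^+,\sigma^-$ have equal mass, so $\mu\sigma^+$ and $\mu\sigma^-$ each have mass at most $1/2$. Complete both to probability laws with the same atom at $-N$. Let $Z_0$ and $Z_1$ have these laws, respectively. Their characteristic functions agree on $[-1,1]$ by \eqref{eq:gap}.

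The variable $Z_0$ has mass $\mu\le\kappa$ at $0$ and mass at least $1/2\ge\kappa$ at $-N$. Hence $A_\kappa(Z_0)\ge-N+N\mu/\kappa$. The variable $Z_1$ has no mass in $(-N,N]$. Taking $t=-N$ in \eqref{eq:cvar} and using \eqref{eq:sig},
\[
A_\kappa(Z_1)\le-N+\frac\mu\kappa\sum_{s>N}(s+N)|\sigma_s|\le-N+\frac{\mu}{4\kappa}.
\]
The difference is at least $\frac34e^{-800}N$. Finally, \eqref{eq:sig} gives $A_\kappa(Z_i^2)\le b^2+1/4$.
\end{proof}

For laws $G_0,G_1$ on $[0,1/2]$, let $F_i$ be the probability mass function of $\Bin(r,2\theta)$ with $\theta\sim G_i$. Put $\bar F=(F_0+F_1)/2$ and
\[
\Delta:=\chi^2(F_1\,\|\,\bar F)=\sum_s\frac{(F_0(s)-F_1(s))^2}{2(F_0(s)+F_1(s))}\le\frac12\|F_0-F_1\|_1 .
\]

\begin{lemma}\label{lem:laws}
Let $\alpha\le1/4$. There are laws $G_0,G_1$ on $[0,1/2]$ and a number $g\gtrsim\eta_1+\eta_2$ such that
\[
A_\gamma(G_1)=\alpha-g/8,\qquad A_\gamma(G_0)=\alpha+7g/8,\qquad n\Delta\le\Lambda/7 .
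\]
\end{lemma}

\begin{proof}
We give one construction with $g\gtrsim\eta_1$ and, for $\gamma<1$, one with $g\gtrsim\eta_2$. The one with the larger $g$ proves the lemma.

\emph{First construction.} Let $g=\eta_1/4$, $p_1=2\gamma(\alpha-g/8)$ and $p_0=2\gamma(\alpha+7g/8)<\gamma$. Take $G_i=(1-p_i)\delta_0+p_i\delta_{1/2}$, so that $A_\gamma(G_i)=p_i/(2\gamma)$. We have $p_0+p_1\ge4\gamma\alpha$ and $2-p_0-p_1\ge1/2\ge2\gamma\alpha$. Therefore
\[
\Delta=2\gamma^2g^2\Big(\frac1{p_0+p_1}+\frac1{2-p_0-p_1}\Big)\le\frac{3\gamma g^2}{2\alpha}\le\frac{3\Lambda}{32n}.
\]

\emph{Second construction.} Let $M$ be a large universal constant, and put $\nu=M(\sqrt{rD}+\ell/\sqrt\alpha)$. Then $\ell/\nu\le\sqrt\alpha/M$. Let $H(y)=\frac12\sin^2(y/2)$. Let $\varsigma=1$ if $\gamma\le1/2$, and $\varsigma=-1$ otherwise. For $y_0\in(0,\pi)$ with $H(y_0)\in[\alpha/2,3\alpha/2]$, let $G_i$ be the law of
\[
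\vartheta_i=H(y_0+\varsigma Z_i/\nu),
\]
with $Z_i$ from Lemma \ref{lem:pair}. Every trigonometric polynomial of degree at most $\nu$ has the same expectation at $y_0+\varsigma Z_0/\nu$ and at $y_0+\varsigma Z_1/\nu$. In particular, $\E\vartheta_0=\E\vartheta_1$.

We have $\sqrt\alpha/4\le H'(y_0)\le\sqrt\alpha$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\vartheta_i-H(y_0)-\varsigma H'(y_0)Z_i/\nu|\le Z_i^2/(8\nu^2).
\end{equation}
Put $g=A_\gamma(\vartheta_0)-A_\gamma(\vartheta_1)$. Use \eqref{eq:flip} when $\gamma>1/2$, and then Lemma \ref{lem:pair}. For large $M$,
\begin{align*}
g&=\frac\kappa\gamma\big(A_\kappa(\varsigma\vartheta_0)-A_\kappa(\varsigma\vartheta_1)\big)
\ge\frac\kappa\gamma\Big(\frac{\sqrt\alpha}{4\nu}\big(A_\kappa(Z_0)-A_\kappa(Z_1)\big)-O(\ell^2/\nu^2)\Big)\\
&\gtrsim(1-\gamma)\frac{\sqrt\alpha\,\ell}\nu\ge\frac{\eta_2}{2M}.
\end{align*}
By \eqref{eq:taylor}, $|A_\gamma(\vartheta_i)-H(y_0)|\le A_\kappa(|\vartheta_i-H(y_0)|)\lesssim\alpha/M$, which is at most $\alpha/4$ for large $M$. So the continuous function $y_0\mapsto(7A_\gamma(\vartheta_1)+A_\gamma(\vartheta_0))/8$ takes the value $\alpha$. Fix such a $y_0$. This gives the two required equalities.

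It remains to bound $\Delta$. Let $\psi_s$ be the sign of $F_0(s)-F_1(s)$, and put
\[
f(y)=\sum_{s=0}^r\psi_s\binom rs\sin^{2s}(y/2)\cos^{2r-2s}(y/2).
\]
Then $\|F_0-F_1\|_1=\E f(y_0+\varsigma Z_0/\nu)-\E f(y_0+\varsigma Z_1/\nu)$. If $D=r$, then $f$ has degree at most $r\le\nu$, and $\Delta=0$.

Otherwise $e^{-D}\le\Lambda/n$. Let $p=\lceil D\rceil+3\le5D$. For complex $y$,
\[
|f(y)|\le\big(|\sin(y/2)|^2+|\cos(y/2)|^2\big)^r=\cosh^r(\operatorname{Im}y)\le e^{r(\operatorname{Im}y)^2/2}.
\]
Cauchy's estimate on circles of radius $\sqrt{p/r}$ gives $|f^{(p)}|\le(epr)^{p/2}$ on $\R$. Apply Favard's theorem with degree $\lfloor\nu\rfloor$. If $M^2\ge5e^3$, then
\[
\Delta\le\frac12\|F_0-F_1\|_1\le\frac\pi2\Big(\frac{epr}{\nu^2}\Big)^{p/2}\le\frac\pi2e^{-p}\le\frac{\pi\Lambda}{2e^3n}\le\frac\Lambda{7n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $G_0,G_1,g$ from Lemma \ref{lem:laws}, and choose the universal constant $c$ so that $c(\eta_1+\eta_2)\le g/9$. Put $\bar G=(G_0+G_1)/2$. Let $\PI_j(x)=[-1,0]$ if the $j$th binary digit of $x$ is $1$, and $\PI_j(x)=[0,1]$ otherwise. At each $x$, each candidate misses exactly one of the outputs $\pm1$. Suppose that a validator satisfies (a) and (b).

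\emph{Random models.} Divide $[0,1)$ into $T$ equal cells, where $T\ge2^m$ is a power of two. On each cell, let $Y$ equal $-1$ and $+1$ with probabilities $\theta_-,\theta_+\in[0,1/2]$, and $0$ otherwise. All these parameters are drawn independently. Under prior $0$, they all have law $\bar G$. Under prior $j\ge1$, the parameter of the output missed by $\PI_j$ has law $G_1$, and the other has law $\bar G$.

Let $T\to\infty$. By the law of large numbers, the law of each candidate's conditional miscoverage converges weakly, in probability. Under prior $0$, the limit is $\bar G$ for every candidate. Under prior $j$, it is $G_1$ for $\PI_j$. It is $(G_1+\bar G)/2$ for the other candidates, since two different digits agree on half of the cells. By concavity,
\[
A_\gamma(\bar G)\ge\alpha+3g/8,\qquad A_\gamma\big((G_1+\bar G)/2\big)\ge\alpha+g/8,\qquad\text{while}\quad A_\gamma(G_1)=\alpha-g/8 .
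\]
Weak continuity of $A_\gamma$ now gives the following, with prior probability tending to one. Under prior $0$, no candidate meets the target. Under prior $j$, only $\PI_j$ meets it, and the hypothesis of (b) holds.

Two design points share a cell with probability at most $n^2/T$. So the law of the data, averaged over prior $j$, converges in total variation to the law $\PP_j$ under which fresh parameters are drawn at each design point. Averaging (a) and (b) and passing to the limit gives
\[
\PP_0(J\ne0)\le\beta,\qquad\PP_j(J=j)\ge1/2\quad(1\le j\le m).
\]
Choose $j$ with $\PP_0(J=j)\le\beta/m=e^{-\Lambda}$. The data-processing inequality for the event $\{J=j\}$ gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_j\,\|\,\PP_0)\ge\Lambda/2-\log2\ge\Lambda/6 .
\end{equation}

\emph{Information in the data.} Fix a design point $x$. Let $\theta$ be the parameter of the output missed by $\PI_j(x)$, and let $S\sim\Bin(r,2\theta)$. Then $S$ has law $F_1$ under $\PP_j$ and law $\bar F$ under $\PP_0$. Under both, the $r$ outputs can be generated from $(x,S)$ by the following rule. Mark $S$ of the runs uniformly at random, and draw $\theta^\circ\sim\bar G$. In each run, independently, return the missed output with probability $1/2$ if the run is marked and with probability $0$ if it is not. Return the other nonzero output with probability $\theta^\circ$, and return $0$ with the remaining probability. Therefore
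\[
\mathrm{KL}(\PP_j\,\|\,\PP_0)\le n\,\mathrm{KL}(F_1\,\|\,\bar F)\le n\Delta\le\Lambda/7,
\]
which contradicts \eqref{eq:kl}.
\end{proof}

\end{document}
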